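\documentclass[pdflatex,sn-mathphys]{sn-jnl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{appendix}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{thmtools}
\usepackage{thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}

\jyear{2027}

\begin{document}

\title{Learning Quantum Environments in Quasi-Polynomially Many Episodes from Independently Perturbed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{Model-free quantum control asks an agent to steer an unknown, noisy system from measurement outcomes alone. In the worst case this takes a number of episodes exponential in the horizon $T$, and general guarantees assume that the measurements reveal the state. We show that a small random imperfection of the reward observable can replace this assumption. Consider a $d$-level system driven by arbitrary unknown instruments, with $m$ action--outcome pairs, where each episode ends with one binary reward measurement. Suppose that the reward observables of different time steps carry independent perturbations of size $\sigma$ in every direction, drawn once and hidden from the agent. Then $(dmT\log\frac{e}{\sigma\epsilon\delta})^{O(\log T)}/(\sigma^2\delta^2\epsilon^4)$ episodes suffice to predict the outcome statistics and expected rewards of all feedback policies within $\epsilon$, with probability $1-\delta$. This gives a near-optimal policy and the policy gradients of variational softmax policies at all circuit angles. The result also applies to classical partially observable Markov decision processes. If one perturbation is shared by all time steps, $\exp(\tilde O(\sqrt T))/\epsilon^2$ episodes suffice. In both settings $\Omega(\min\{\sigma^{-2},2^T\})$ episodes can be necessary. All bounds count episodes, and the algorithms are not computationally efficient.}

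\maketitle

\section{Introduction}\label{sec:intro}

Reinforcement Learning (RL) is attractive for quantum control because it needs no model of the device \cite{Bukov2018,Sivak2022}. The agent applies pulses, records measurement outcomes, and improves its policy from the rewards. Sequeira, Santos and Barbosa \cite{Sequeira2022} pursued this idea with a softmax policy built on a Variational Quantum Circuit (VQC). They bounded the number of samples needed for one policy gradient and trained an agent to prepare a single-qubit state. They left larger and noisy systems for future work.

The question behind this programme is whether an unknown noisy system can be controlled, with a feasible number of episodes, when very little of it is measured. A bound on one gradient does not answer it. In the worst case the answer is negative, because a dissipative system can behave as a combination lock. One secret sequence of $T$ pulses is rewarded, all other sequences look the same, and any agent needs exponentially many episodes \cite{Krishnamurthy2016}. The standard remedy is an \emph{observability} assumption, under which the outcomes of one or a few steps determine the hidden state in a stable way \cite{Liu2022,Lumbreras2026}. A many-level system with a single binary readout need not satisfy it.

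This paper shows that the exponential barrier is unstable. The dynamics remain completely arbitrary, and only the reward observables are subject to a small random error. The error is drawn once, stays fixed in all episodes, and is neither known nor chosen by the agent. It does not make the system observable. It does, however, let the agent find out which experiments are worth continuing.

The main contributions of this paper are:
\begin{itemize}
\item A quasi-polynomial bound on the number of episodes needed to learn any finite-dimensional quantum environment, when the reward observables of different time steps are perturbed independently and in every direction (Theorem \ref{thm:main}). No condition is placed on noise strength, mixing, controllability or observability. The theorem includes classical Partially Observable Markov Decision Processes (POMDPs) with perturbed mean rewards.
\item A geometric lemma on which that bound rests (Lemma \ref{lem:tangent}). Every finite set $\cN\subset\R^n$ has ``tangent spaces'' of dimension $O(\log|\cN|)$ that every line respects, except on a set of small length.
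\item A bound of $\exp(\tilde O(\sqrt T))/\epsilon^2$ episodes when the perturbations are arbitrarily correlated in time, which covers a single fixed reward observable (Theorem \ref{thm:single}).
\item Estimates of the return and the policy gradient that hold uniformly over policies (Corollary \ref{cor:gradient}), and a lower bound showing that the factor $\sigma^{-2}$ in Theorem \ref{thm:main} is needed (Proposition \ref{prop:lower}).
\end{itemize}
These are statements about sample complexity. We make no claim about running time, and we do not obtain a polynomial bound.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} defines the setting. Section \ref{sec:main} presents the algorithm for independent perturbations and its sample complexity. Section \ref{sec:single} treats a single fixed reward. Section \ref{sec:role} examines what the perturbation provides, and Section \ref{sec:conclusion} lists open problems. The proofs are in Appendices \ref{app:upper} and \ref{app:lower}.

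\section{Related Work}\label{sec:related}

The analyses of quantum policy gradients in \cite{Sequeira2022,Jerbi2022} bound the cost of one gradient at one parameter vector. Decision processes with a hidden quantum state were studied by Barry et al. \cite{Barry2014}. The closest learning result is due to Lumbreras et al. \cite{Lumbreras2026}, who prove square-root regret with polynomial prefactors for environments with a quantum memory. They assume an undercompleteness condition, which for a fully quantum memory requires informationally complete instruments. Our assumption is of a different kind, and neither result contains the other. Huang et al. \cite{Huang2022} learn noisy operations when the available operations can explore the whole state space. Qiu \cite{Qiu2021} learns quantum automata from an oracle that returns the full amplitude vector. Sattar et al. \cite{Sattar2025} identify stable bilinear systems with a sample size exponential in the history length.

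For classical POMDPs, the exponential lower bound \cite{Krishnamurthy2016} has been avoided under revealing or observability conditions \cite{Liu2022,Golowich2022} and for well-conditioned predictive state representations \cite{Liu2023}. Liu and Moitra \cite{LiuMoitra2025} learn arbitrary low-rank sequence distributions from conditional samples, in a setting without actions.

The idea that a generic readout helps is old. It underlies Takens' embedding theorem \cite{Takens1981}. Deterministic automata with an arbitrary transition graph and random state labels are also known to be learnable \cite{Trakhtenbrot1973,Freund1997,Angluin2009}, and this is the closest precedent for our setting. Such an automaton has only as many configurations as states, whereas a stochastic or quantum system can reach exponentially many. Smoothed analysis is due to Spielman and Teng \cite{Spielman2004}, and we use the bounded-density form of Beier and V\"ocking \cite{Beier2004}. Bhaskara et al. \cite{Bhaskara2019} apply smoothed analysis to overcomplete hidden Markov models, without actions and with assumptions on the transition matrix. We know of no earlier subexponential bound for arbitrary controlled dynamics with only the rewards perturbed, even classically.

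Several of our tools have known antecedents. Interpolation by Auerbach bases plays the role of barycentric spanners \cite{Awerbuch2008,Golowich2022}, and its amplification of approximation errors is a familiar obstacle \cite{Lattimore2020}. Lemma \ref{lem:tangent} is a finite, high-dimensional relative of the tangent fields of null sets \cite{Alberti2010} and of the multilinear Kakeya inequality \cite{Bennett2006}. Its proof uses the equal-mass power diagrams of semi-discrete optimal transport \cite{Aurenhammer1998}. Optimal transport is used for a related inequality by Serre \cite{Serre2018}. Section \ref{sec:single} uses the tangent space of a tensor train \cite{Holtz2012} and a robust form of Flanders' observation on spaces of matrices of bounded rank \cite{Flanders1962}.

\section{Quantum Environments}\label{sec:model}

An \emph{environment} has a known dimension $d$, horizon $T\ge2$, finite action set $A$ with $|A|\ge2$, and finite outcome set $O$. Write $\Sigma=A\times O$ and $m=|\Sigma|$. The following data are unknown:
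\begin{itemize}
\item an initial state $\rho_0$ on $\mathbb{C}^d$;
\item for each step $t$ and action $a$, an instrument $(\Phi_{t,a,o})_{o\in O}$, that is, completely positive maps whose sum preserves the trace;
\item reward observables $0\le M_t\le I$ for $t=1,\dots,T$.
\end{itemize}
The first two items are the \emph{dynamics}. An episode starts in $\rho_0$. At each step the agent chooses an action and sees an outcome. After a number of steps $t\le T$ of its choice, it measures $\{M_t,I-M_t\}$, receives one reward bit, and the episode ends. The control task of \cite{Sequeira2022} corresponds to $d=2$, $|O|=1$, unitary pulses, and $M_t$ the projector onto the target state.

For a history $\tau=(a_1,o_1,\dots,a_t,o_t)\in\Sigma^t$, let $\Phi_\tau$ be the composition of the corresponding maps. The same notation is used for a segment that starts at a later step. Define
\begin{equation}
\rho_t(\tau)=\Phi_\tau(\rho_0),\qquad p_t(\tau)=\tr\rho_t(\tau),\qquad f_t(\tau)=\tr\big(M_t\rho_t(\tau)\big).
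\end{equation}
A policy $\pi$ chooses each action from the preceding history, and we write $\pi(\tau)=\prod_s\pi(a_s\mid\tau_{<s})$. The history $\tau$ then has probability $\pi(\tau)p_t(\tau)$. The return with discount $\gamma\in(0,1]$ is
\begin{equation}\label{eq:return}
J(\pi)=\sum_{t=1}^T\gamma^{t-1}\sum_{\tau\in\Sigma^t}\pi(\tau)f_t(\tau).
\end{equation}
The conditional state is a function of the history. These policies therefore include every controller that is told the exact state at each step.

Errors are measured in the \emph{policy norm}. For a function $F$ on $\Sigma^t$ with real or Hermitian values, let
\begin{equation}\label{eq:norm}
\|F\|=\max_\pi\sum_\tau\pi(\tau)\,\|F(\tau)\|_1=\max_{a_1}\sum_{o_1}\cdots\max_{a_t}\sum_{o_t}\|F(\tau)\|_1 ,
\end{equation}
where $\|\cdot\|_1$ is the absolute value or the trace norm. The two expressions agree by backward induction. Let $\cF_t$ be the space of real functions on $\Sigma^t$ with this norm, so that $\cF_0=\R$.

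\begin{definition}
An \emph{$\epsilon$-model} is a family $\hat f_t,\hat p_t\in\cF_t$ such that $\|\hat f_t-f_t\|\le\epsilon$ and $\|\hat p_t-p_t\|\le\epsilon$ for all $1\le t\le T$.
\end{definition}

The dynamics are fixed first and may be adversarial. The reward observables are then drawn at random, once. Fix Hermitian matrices $P_1,P_2,\dots$, orthonormal for the Hilbert--Schmidt inner product, whose real span contains every $\rho_t(\tau)$. There are at most $d^2$ of them, and a full basis always qualifies. The agent does not need to know them.

\begin{definition}\label{def:smooth}
A random observable $0\le M\le I$ is \emph{$\sigma$-smooth} if each coordinate $\tr(MP_j)$, conditioned on the other coordinates, has a density bounded by $1/\sigma$.
\end{definition}

For example, take any nominal observable $0\le M^0\le I$, such as a target projector. Take $\sigma\le1/d$ and independent $g_j$ uniform on $[-\frac12,\frac12]$. Then
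\begin{equation}\label{eq:example}
M=(1-\sigma d)M^0+\frac{\sigma d}{2}I+\sigma\sum_jg_jP_j
\end{equation}
is $\sigma$-smooth and lies within $\sigma d$ of $M^0$ in operator norm. The perturbation is a property of the measuring device. It cannot be added to the rewards in software.

A POMDP with $d$ hidden states is the case
\[
\Phi_{t,a,o}(X)=\sum_{x,x'}\Pr\nolimits_t(x',o\mid x,a)\,\langle x|X|x\rangle\,|x'\rangle\langle x'|
\]
with $\rho_0$ and $M_t$ diagonal. Here one takes $P_x=|x\rangle\langle x|$, and $M_t$ is $\sigma$-smooth if the mean rewards of the states are independent with densities at most $1/\sigma$. As in the quantum case, policies depend on past actions and observations, and not on past reward bits.

Throughout, $\epsilon,\delta\in(0,1]$, and $\sigma\in(0,1]$ in all upper bounds. Logarithms are natural unless a base is shown.

\section{Learning from Independently Perturbed Rewards}\label{sec:main}

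The algorithm maintains a short list of experiments whose final states approximately span all reachable states. Extending each experiment by one step multiplies the length of the list by $m$. The task is to shorten the list again, although the agent sees only one number per experiment and never the state itself. The four components are described in turn, followed by the resulting guarantees.

\subsection{Probes}

A \emph{probe} of length $t$ is a linear functional $e(F)=\sum_\tau e(\tau)F(\tau)$ on $\cF_t$ of norm at most one. The same formula applies to Hermitian-valued $F$. Evaluation at a history $\tau$ is a probe, written $\mathbf 1_\tau$. Tensor products refer to the concatenation of histories.

\begin{restatable}[Probes]{lemma}{lemprobe}\label{lem:probe}
The following hold.
\begin{enumerate}
\item[(a)] $\|\phi\otimes F\|=\|\phi\|\,\|F\|$ for real $\phi$.
\item[(b)] For Hermitian-valued $F$, the function $(\tau,\tau')\mapsto\Phi_{\tau'}(F(\tau))$ has norm at most $\|F\|$. In particular $\|\rho_t\|\le1$.
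\item[(c)] Every probe satisfies $\|e(F)\|_1\le\|F\|$, and a tensor product of probes is a probe.
\item[(d)] For a probe $e$ of length $t$, either of $e(f_t)$ and $e(p_t)$ can be estimated within $\zeta$, with failure probability at most $\delta'$, from $\lceil2\zeta^{-2}\log(2/\delta')\rceil$ episodes that end at step $t$.
\end{enumerate}
\end{restatable}

We also use functions $F(i,\tau)$ with an index $i\in\{1,\dots,q\}$, normed by $\max_i\|F(i,\cdot)\|$. This is Equation \eqref{eq:norm} with $i$ treated as an initial action that has a single outcome. Parts (a)--(c) and the next subsection apply to such functions unchanged.

\subsection{Features and interpolation}

Let $\cW$ be a linear space of real functions. It \emph{captures} a function $F$ \emph{within} $\alpha$ if $\|F-\sum_lw_lX_l\|\le\alpha$ for some $w_l\in\cW$ and some Hermitian matrices $X_l$. The agent will know $\cW$ but not the $X_l$.

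Suppose $\dim\cW\le q$. By Auerbach's lemma and the Hahn--Banach theorem, $\cW$ has a basis $\phi_j$ of unit vectors whose dual functionals extend to probes $\lambda_j$. Pad both lists with zeros to length $q$ and call the result a \emph{frame} of $\cW$. The \emph{interpolation operator} $F\mapsto\sum_j\phi_j\lambda_j(F)$ is a projection onto $\cW$ of norm at most $q$.

\begin{restatable}[Interpolation]{lemma}{leminterp}\label{lem:interp}
Let $(\phi_j,\lambda_j)_{j\le q}$ be a frame of $\cW$.
\begin{enumerate}
\item[(a)] If $\cW$ captures $F$ within $\alpha$, then $\|F-\sum_j\phi_j\lambda_j(F)\|\le(q+1)\alpha$.
\item[(b)] Suppose that $\cW$ captures $\rho_s$ within $\alpha$, and let $s<t\le T$. Let $\hat y_j(\tau')$ be within $\zeta$ of $(\lambda_j\otimes\mathbf 1_{\tau'})(f_t)$ for all $j$ and all $\tau'\in\Sigma^{t-s}$. Then $\hat f_t=\sum_j\phi_j\otimes\hat y_j$ satisfies
\[
\|\hat f_t-f_t\|\le(q+1)\alpha+qm^{t-s}\zeta .
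\]
The same holds with $p_t$ in place of $f_t$.
\end{enumerate}
\end{restatable}

It is therefore enough to find low-dimensional spaces that capture the functions $\rho_s$.

\subsection{Feature discovery}

Fix $n$ probes of length $t$, and let $y\in\R^n$ list their values on $f_t$. Then
\[
y=\sum_j\tr(M_tP_j)\,v_j ,
\]
where $v_j\in\R^n$ lists the $j$-th coordinates of the $n$ hidden states. The agent wants a small subspace that nearly contains every $v_j$, but it observes only this one combination of them.

Two facts help. First, the vectors $y$ that any environment could produce are covered by a finite set whose logarithmic size depends on the number of model parameters, and not on $n$ at a fixed accuracy per coordinate. Second, smoothness makes $y$ a random point on a line in direction $v_j$. The next lemma shows that these two facts suffice.

\begin{restatable}[Tangent spaces of a finite set]{lemma}{lemtangent}\label{lem:tangent}
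Let $\cN\subset\R^n$ be finite and nonempty. There are linear subspaces $V_z\subset\R^n$, $z\in\cN$, with $\dim V_z\le2\log(2|\cN|)$ and the following property. For all $y_0,v\in\R^n$ and all $\eta,\kappa>0$, the set
\[
\big\{x\in\R:\ \text{some }z\in\cN\text{ has }\|y_0+xv-z\|_2\le\eta\text{ and }\dist(v,V_z)>\kappa\big\}
\]
has Lebesgue measure at most $240\,n\,\eta\,\|v\|_2/\kappa^2$. Here $\dist$ is the Euclidean distance.
\end{restatable}

The subspaces depend only on $\cN$, so the agent can compute them without knowing the line. The set $\cN$ needs no regularity. The proof is in Appendix \ref{app:tangent}.

\subsection{Recursion over time}

Applying Lemma \ref{lem:tangent} at each step and interpolating the whole past each time would multiply the error by $q+1$ per step. Algorithm \ref{alg:features} halves the time interval instead, so that an error is amplified only $\lceil\log_2T\rceil$ times.

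Not every step has to be perturbed. A set of \emph{checkpoints} $\cC\subset\{1,\dots,T\}$ has \emph{gap} $b\le T$ if every $t\in\{1,\dots,T\}$ has some $s\in\cC\cup\{0\}$ with $1\le t-s\le b$. The main case is $b=1$. The intervals between consecutive elements of $\cC\cup\{0\}$ are called \emph{blocks}.

For a list $E=(e_1,\dots,e_q)$ of probes of length $s$, define its \emph{continuation} to step $t$ by
\begin{equation}\label{eq:continuation}
R_{E,t}(i,\tau)=\Phi_\tau\big(e_i(\rho_s)\big),\qquad\tau\in\Sigma^{t-s}.
\end{equation}
The procedure returns a space of dimension at most $q$ that is meant to capture $R_{E,t}$. It uses an accuracy $\zeta$ and a finite net $\mathfrak N$ of environments. These and $q$ are specified in Appendix \ref{app:main}.

\begin{algorithm}
\caption{\textsc{Features}$(s,t,E)$}\label{alg:features}
\begin{algorithmic}
\Require $s<t$ in $\cC\cup\{0\}$, and a list $E=(e_1,\dots,e_q)$ of probes of length $s$
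\If{$(s,t]$ is a single block}
\State estimate $y(i,\tau)=(e_i\otimes\mathbf 1_\tau)(f_t)$ within $\zeta$, for all $i$ and $\tau\in\Sigma^{t-s}$
\State let $\cN$ be the set of vectors $y$ predicted by the environments in $\mathfrak N$
\State let $z\in\cN$ be nearest to the estimate in the maximum norm
\State \Return the space $V_z$ of Lemma \ref{lem:tangent}
\Else
\State choose a checkpoint $r$ that splits the blocks of $(s,t]$ as evenly as possible
\State $\cW_1\gets\textsc{Features}(s,r,E)$, with frame $(\phi_j,\lambda_j)_{j\le q}$
\State $E'\gets(e'_1,\dots,e'_q)$, where $e'_j=\sum_ie_i\otimes\lambda_j(i,\cdot)$
\State $\cW_2\gets\textsc{Features}(r,t,E')$
\State \Return $\{\sum_j\phi_j\otimes\psi(j,\cdot):\psi\in\cW_2\}$
\EndIf
\end{algorithmic}
\end{algorithm}

Blocks are processed from left to right, and the block ending at $t$ is the only one that measures $M_t$. Its probes are thus chosen independently of $M_t$. This is where independence across time is used.

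\subsection{Sample complexity}

\begin{restatable}[Independent perturbations]{theorem}{thmmain}\label{thm:main}
Let $\cC$ be a known set of checkpoints with gap $b$, and let $K=\lceil dmT\log(e/(\sigma\epsilon\delta))\rceil$. There is an algorithm that uses at most
\[
N=\frac{m^{O(b)}\,K^{O(\log T)}}{\sigma^2\,\delta^2\,\epsilon^4}
\]
episodes and has the following guarantee for every choice of dynamics. If the observables $(M_t)_{t\in\cC}$ are independent and $\sigma$-smooth, it outputs an $\epsilon$-model with probability at least $1-\delta$. The probability is over these observables and the episodes. The remaining reward observables are arbitrary, and the implied constants are absolute.
\end{restatable}

For $b=1$ and inverse-polynomial $\sigma,\epsilon,\delta$, the bound is $(dmT)^{O(\log T)}$. It stays quasi-polynomial when $b$ is polylogarithmic. The proof is in Appendix \ref{app:main}.

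\subsection{Control and gradient estimation}

Let $\hat J$ be Equation \eqref{eq:return} with $\hat f_t$ in place of $f_t$.

\begin{restatable}[All policies from one data set]{corollary}{corgradient}\label{cor:gradient}
Given an $\epsilon$-model, $|\hat J(\pi)-J(\pi)|\le T\epsilon$ for every policy, so a maximizer of $\hat J$ is $2T\epsilon$-optimal. Moreover, let $\pi_\theta$ be any differentiable family of policies with positive action probabilities and $|\partial_{\theta_i}\log\pi_\theta(a\mid\tau)|\le2\beta$. Then
\[
\sup_\theta\big\|\nabla_\theta\hat J(\pi_\theta)-\nabla_\theta J(\pi_\theta)\big\|_\infty\le2\beta T^2\epsilon .
\]
\end{restatable}

The condition on the derivative holds for the circuit angles of the VQC softmax policy with inverse temperature $\beta$ \cite{Sequeira2022}, for any encoding of the history. For one gradient at one point, the on-policy bound of \cite{Sequeira2022} is smaller than ours. Corollary \ref{cor:gradient} covers all parameter values and all architectures at once, does not depend on the number of parameters, and locates the global optimum. With the perturbation of Equation \eqref{eq:example}, the maximizer is also $2T(\epsilon+\sigma d)$-optimal for the nominal rewards.

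\section{Learning from a Single Fixed Reward}\label{sec:single}

Suppose now that the same imperfect observable is measured at every step. Later probes then depend on the perturbation, and the argument above no longer applies. We replace it with a property of $M_t$ that does not refer to any probes.

Let $f'$ be the step-$t$ reward function of any environment of dimension $d$. For $0<s<t$, view $f'$ as a matrix indexed by $\Sigma^s\times\Sigma^{t-s}$. Let $\mathcal L_s\subset\cF_s$ be its column space and $\mathcal R_s\subset\cF_{t-s}$ its row space. Both have dimension at most $d^2$. Put $\mathcal L_0=\mathcal R_t=\R$ and
\begin{equation}\label{eq:tt}
\cW(f')=\sum_{s=1}^t\mathcal L_{s-1}\otimes\cF_1\otimes\mathcal R_s,\qquad\dim\cW(f')\le Tmd^4 .
\end{equation}

\begin{restatable}[Rewards determine state features]{lemma}{lemtt}\label{lem:tt}
Fix the dynamics, a step $t$, and $\alpha,\delta'>0$. Let $M_t$ be $\sigma$-smooth. With probability at least $1-\delta'$ over $M_t$, the following holds for all $f'$ as above with $\|f'-f_t\|\le\alpha$. The space $\cW(f')$ captures $\rho_t$ within $16T^2d^{20}\alpha/(\sigma\delta')$.
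\end{restatable}

Alternating Lemmas \ref{lem:tt} and \ref{lem:interp}(b) every $b$ steps costs a factor $m^{O(b)}$ and amplifies the error about $T/b$ times. Balancing the two gives the next result, proved in Appendix \ref{app:single}.

\begin{restatable}[Correlated perturbations]{theorem}{thmsingle}\label{thm:single}
Let $L=\log(dmT/(\sigma\delta))$. There is an algorithm that uses at most
\[
N=\epsilon^{-2}\exp\Big(O\big(\sqrt{TL\log m}+L\big)\Big)
\]
episodes and has the following guarantee for every choice of dynamics. If each $M_t$ is $\sigma$-smooth, it outputs an $\epsilon$-model with probability at least $1-\delta$. The $M_t$ may be dependent, and in particular may all be equal.
\end{restatable}

\section{The Role of the Perturbation}\label{sec:role}

Smoothness does not imply observability. Suppose that $|O|=1$ and that all pulses act as the identity for $j$ consecutive steps. Experiments that end in this window depend on the state only through $j$ linear functionals. If $j<d^2-1$, there are distinct states that none of them can distinguish, whatever the rewards are. Later pulses may turn this difference into a large reward, or erase it. The algorithms never reconstruct the states. They only certify linear relations among them.

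The perturbation cannot be omitted, and its size matters. The following bound uses the standard combination lock \cite{Krishnamurthy2016}.

\begin{restatable}[Lower bound]{proposition}{proplower}\label{prop:lower}
Let $0\le\sigma\le1/16$, $d=T+2$ and $|O|=1$. There is a family of time-independent dynamics, with rewards that are $\sigma$-smooth if $\sigma>0$, such that any algorithm that outputs a $\frac1{16}$-model with probability at least $\frac23$ on each of them needs
\[
N\ge\frac{1}{18\,(\sigma^2+|A|^{-T})}
\]
episodes. The $M_t$ can be taken independent, or all equal. The same bound holds for finding the pulse sequence with the largest reward at step $T$.
\end{restatable}

The case $\sigma=0$ is the worst-case bound $\Omega(|A|^T)$. Since the empty set of checkpoints has gap $b=T$, the exponential dependence on $b$ in Theorem \ref{thm:main} cannot be removed. Taking $\sigma=|A|^{-T/2}$ and $T$ large shows that the exponent $2$ of $1/\sigma$ in that theorem cannot be lowered.

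\section{Conclusion}\label{sec:conclusion}

The exponential sample complexity of model-free control depends on finely tuned rewards. For arbitrary noisy dynamics, independent perturbations of inverse-polynomial size reduce it to quasi-polynomial. A single shared perturbation of that size already makes it subexponential in the horizon. One reward bit per episode, together with the outcomes of the instruments, then suffices to evaluate and optimize all feedback policies.

Three questions remain open. The first is whether polynomially many episodes suffice in either setting, which our lower bound does not exclude. The second is whether a lower-dimensional perturbation is enough. A random pure target state, for instance, is generally not smooth in the sense of Definition \ref{def:smooth}. The third concerns computation, since our algorithms search over whole model classes and optimize over all policies.

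\appendix

\section{Upper bounds on the number of episodes}\label{app:upper}

All arbitrary choices made by the algorithms, such as frames and nearest points, follow fixed deterministic rules.

\subsection{Probes and interpolation}

\lemprobe*

\begin{proof}
Part (a) follows from the nested form of Equation \eqref{eq:norm}.

For (b), split a Hermitian $X$ into its positive and negative parts. Positivity and trace preservation give $\sum_o\|\Phi_{t,a,o}(X)\|_1\le\|X\|_1$. Apply this to the nested form, starting from the last step.

On $\cF_t$, the norm is the maximum of the finitely many functionals
\[
F\mapsto\sum_\tau\pi(\tau)\chi(\tau)F(\tau),
\]
where $\pi$ is deterministic and $\chi:\Sigma^t\to\{\pm1\}$. By duality, the probes are exactly the convex combinations of these functionals. Each of them satisfies the inequality in (c). The tensor product of two of them is again of this form, obtained by running one policy after the other and multiplying the signs. This proves (c).

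For (d), draw $(\pi,\chi)$ from a convex decomposition of $e$, run $\pi$ for $t$ steps, and obtain a history $\tau$ and a reward bit $r$. The variables $\chi(\tau)r$ and $\chi(\tau)$ lie in $[-1,1]$ and have means $e(f_t)$ and $e(p_t)$. Hoeffding's inequality gives the claim.
\end{proof}

\leminterp*

\begin{proof}
The interpolation operator fixes every function $\sum_lw_lX_l$ with $w_l\in\cW$. By Lemma \ref{lem:probe}(c), it has norm at most $q$ on Hermitian-valued functions as well. This gives (a).

For (b), part (a) and Lemma \ref{lem:probe}(b) show that $\rho_t$ is within $(q+1)\alpha$ of
\[
(\tau,\tau')\mapsto\sum_j\phi_j(\tau)\,\Phi_{\tau'}\big(\lambda_j(\rho_s)\big).
\]
Taking the trace against $M_t$ does not increase the norm. It turns this function into $\sum_j\phi_j\otimes y_j$, where $y_j(\tau')=(\lambda_j\otimes\mathbf 1_{\tau'})(f_t)$. Finally $\|\hat y_j-y_j\|\le m^{t-s}\zeta$, and Lemma \ref{lem:probe}(a) bounds the resulting error by $qm^{t-s}\zeta$. For $p_t$, replace $M_t$ by $I$.
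\end{proof}

\subsection{Tangent spaces of a finite set}\label{app:tangent}

\lemtangent*

\begin{proof}
Let $\mu$ be the standard Gaussian measure on $\R^n$, and let $B$ be the closed centred ball of radius $r=\sqrt{2n}$. Markov's inequality gives $\mu(B)\ge1/2$.

\emph{Cells of equal mass.} For $\omega\in\R^\cN$, consider the convex function
\[
H(\omega)=\frac1{\mu(B)}\int_B\max_{z\in\cN}\big(\langle\xi,z\rangle+\omega_z\big)\,d\mu(\xi)-\frac1{|\cN|}\sum_z\omega_z .
\]
It is unchanged when a constant is added to all the $\omega_z$. On the hyperplane $\sum_z\omega_z=0$ it is at least $\max_z\omega_z$ minus a constant. It therefore attains its minimum. At a minimizer, let $C_z$ be the set of $\xi\in B$ for which $z$ attains the maximum. Ties have measure zero, so $H$ is differentiable, and the vanishing of its gradient gives
\begin{equation}\label{eq:mass}
\mu(C_z)=\frac{\mu(B)}{|\cN|}\ge\frac1{2|\cN|}.
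\end{equation}
Adding the defining inequalities of two cells gives
\begin{equation}\label{eq:monotone}
\langle\xi'-\xi,\,z'-z\rangle\ge0\qquad\text{for }\xi\in C_z,\ \xi'\in C_{z'} .
\end{equation}

\emph{Each cell is thin in few directions.} Let $\mu_z$ be $\mu$ conditioned on $C_z$, and let $\nu_1,\dots,\nu_n>0$ be the eigenvalues of its covariance matrix. A Gaussian maximizes differential entropy for a given covariance. Together with Equation \eqref{eq:mass}, this yields
\[
\log(2|\cN|)\ge\mathrm{KL}(\mu_z\,\|\,\mu)\ge\frac12\sum_i(\nu_i-1-\log\nu_i).
\]
Every summand is nonnegative, and it is at least $1$ when $\nu_i\le e^{-2}$. Define $V_z$ as the span of the eigenvectors with $\nu_i\le e^{-2}$. Then $\dim V_z\le2\log(2|\cN|)$.

Fix $v$. Let $\ell_z$ and $u_z$ be the minimum and maximum of $\langle\xi,v\rangle$ on $C_z$. If $\dist(v,V_z)>\kappa$, the variance of $\langle\xi,v\rangle$ under $\mu_z$ exceeds $\kappa^2/e^2$. That variance is at most $(u_z-\ell_z)^2/4$, so
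\begin{equation}\label{eq:width}
u_z-\ell_z\ge2\kappa/e .
\end{equation}

\emph{A line meets few wide cells.} Call the set in the statement $S$, and put $\Delta=4er\eta/\kappa$. Take $x,x'\in S$ with $x'-x\ge\Delta$, and let $z,z'$ be their witnesses. Then $z'-z$ is within $2\eta$ of $(x'-x)v$. For $\xi\in C_z$ and $\xi'\in C_{z'}$, Equation \eqref{eq:monotone} gives
\[
0\le(x'-x)\langle\xi'-\xi,v\rangle+4r\eta .
\]
Hence $\ell_{z'}\ge u_z-\kappa/e$, and Equation \eqref{eq:width} gives $\ell_{z'}\ge\ell_z+\kappa/e$.

All the intervals $[\ell_z,u_z]$ lie in $[-r\|v\|_2,r\|v\|_2]$. If $S$ contains $j\ge1$ points at mutual distance at least $\Delta$, it follows that $(j-1)\kappa/e+2\kappa/e\le2r\|v\|_2$. So $j\le2er\|v\|_2/\kappa$. The intervals of radius $\Delta$ around a maximal such family cover $S$. The measure of $S$ is therefore at most
\[
2\Delta\cdot\frac{2er\|v\|_2}{\kappa}=\frac{32e^2\,n\,\eta\,\|v\|_2}{\kappa^2}\le\frac{240\,n\,\eta\,\|v\|_2}{\kappa^2}.
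\]
\end{proof}

\subsection{Independent perturbations}\label{app:main}

\thmmain*

\begin{proof}
\emph{Step 1: a net of environments.} View an instrument as a linear map from Hermitian matrices to $O$-tuples of Hermitian matrices, with the norm $\max_{\|X\|_1\le1}\sum_o\|\Phi_o(X)\|_1$. Use the trace norm for $\rho_0$ and the operator norm for each $M_t$. Every component of an environment then lies in the unit ball of a real normed space. The dimensions of these spaces sum to $Tmd^4+(T+1)d^2\le2Tmd^4$.

Any subset of a $j$-dimensional unit ball contains a $\xi$-net of itself with at most $(3/\xi)^j$ points, for $\xi\le1$. Replace the components of an environment by net points, one step at a time. By Lemma \ref{lem:probe}(b) and the nested form of the norm, each $f_t$ changes by at most $(T+2)\xi$. Take $\xi=\zeta/(3T)$. We obtain a set $\mathfrak N$ of environments with
\begin{equation}\label{eq:net}
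\log|\mathfrak N|\le2Tmd^4\log(9T/\zeta),
\end{equation}
such that every environment has a member of $\mathfrak N$ with $\|f'_t-f_t\|\le\zeta$ for all $t$.

\emph{Step 2: parameters.} For an integer constant $c$, set
\[
q=K^c,\qquad n=qm^b,\qquad h=\lceil\log_2T\rceil,
\]
\[
\kappa=\frac{\epsilon}{2d^3\sqrt n\,(3q)^{h+1}},\qquad\zeta=\frac{\sigma\delta\kappa^2}{1440\,T^2d^2n^2}.
\]
Since $b\le T$, we have $\log(9T/\zeta)=O(cK^2)$. Equation \eqref{eq:net} then gives $2\log(2|\mathfrak N|)=O(cK^6)$. As $K\ge4$, a large enough absolute constant $c$ ensures $2\log(2|\mathfrak N|)\le q$.

So each single-block call returns a space of dimension at most $q$. Every other call returns a linear image of such a space. The functionals $e'_j$ in Algorithm \ref{alg:features} are probes. Indeed, $\lambda_j$ is a convex combination of functionals that select one index $i$ and apply a probe, so $e'_j$ is a convex combination of tensor products of probes. The procedure is therefore well defined.

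\emph{Step 3: the algorithm.} For each $t\le T$, do the following with fresh episodes, sharing no data between different values of $t$. Let $s$ be the largest element of $\cC\cup\{0\}$ below $t$.
\begin{itemize}
\item If $s=0$, put $\cW=\cF_0$.
\item Otherwise, call \textsc{Features}$(0,s,E)$, where $E$ consists of $q$ copies of the probe $1$ of length zero. Let $\cW\subset\cF_s$ be the restriction of the result to the index $i=1$.
\end{itemize}
Then form $\hat f_t$ and $\hat p_t$ as in Lemma \ref{lem:interp}(b).

In total there are at most $T^2$ single-block calls and at most $3T^2n$ estimates. Make each estimate with accuracy $\zeta$ and failure probability $\delta/(6T^2n)$. All are then accurate, except with probability $\delta/2$. By Lemma \ref{lem:probe}(d), the number of episodes is
\[
O\big(T^2n\,\zeta^{-2}\log(Tn/\delta)\big)=\frac{m^{O(b)}K^{O(\log T)}}{\sigma^2\delta^2\epsilon^4}.
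\]

\emph{Step 4: one block.} Consider a single-block call with arguments $(s,t,E)$, and condition on $E$. The list $E$ is determined by episodes that measure only checkpoints up to $s$. It is therefore independent of $M_t$, which remains $\sigma$-smooth. The set $\cN$, the spaces $V_z$, and the vectors
\[
v_j(i,\tau)=\tr\big(P_jR_{E,t}(i,\tau)\big)
\]
are now fixed. These vectors have at most $n$ entries, each bounded by $1$, so $\|v_j\|_2\le\sqrt n$. The values of $R_{E,t}$ lie in the span of the $P_j$. Writing $x_j=\tr(M_tP_j)$, we thus have
\[
R_{E,t}=\sum_jv_jP_j,\qquad y=\sum_jx_jv_j .
\]

Put $\eta=3\zeta\sqrt n$. Say that $j$ is \emph{bad} if some $z\in\cN$ has $\|y-z\|_2\le\eta$ and $\dist(v_j,V_z)>\kappa$. Condition also on the coordinates other than $x_j$, and apply Lemma \ref{lem:tangent}. Since the density of $x_j$ is at most $1/\sigma$,
\[
\Pr(j\text{ is bad})\le\frac{720\,n^2\zeta}{\sigma\kappa^2}=\frac{\delta}{2T^2d^2}.
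\]
By a union bound, no index is bad in any call, except with probability $\delta/2$. Assume from now on that this holds and that all estimates are accurate.

Some point of $\cN$ is within $\zeta$ of $y$ in the maximum norm. The selected point $z$ therefore satisfies $\|z-y\|_\infty\le3\zeta$, and hence $\|z-y\|_2\le\eta$. So each $v_j$ is within Euclidean distance $\kappa$ of some $w_j\in V_z$. The policy norm is at most the sum of the absolute values of the entries, and $\|P_j\|_1\le\sqrt d$. It follows that
\[
\Big\|R_{E,t}-\sum_jw_jP_j\Big\|\le d^2\cdot\sqrt n\,\kappa\cdot\sqrt d\le\alpha_0,\qquad\alpha_0:=d^3\sqrt n\,\kappa .
\]
Thus every single-block call captures its continuation within $\alpha_0$.

\emph{Step 5: joining two intervals.} Suppose that $\cW_1$ captures $R_{E,r}$ and that $\cW_2$ captures $R_{E',t}$, both within $\alpha$. The definition of $E'$ gives $\lambda_j(R_{E,r})=e'_j(\rho_r)$. By Lemma \ref{lem:interp}(a),
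\[
\Big\|R_{E,r}-\sum_j\phi_j\,e'_j(\rho_r)\Big\|\le(q+1)\alpha .
\]
Apply the instruments of steps $r+1,\dots,t$ to both terms. Lemma \ref{lem:probe}(b) gives
\[
\Big\|R_{E,t}-\sum_j\phi_j\otimes R_{E',t}(j,\cdot)\Big\|\le(q+1)\alpha .
\]
Now replace $R_{E',t}$ by an approximation $\sum_l\psi_lX_l$ with $\psi_l\in\cW_2$ and error at most $\alpha$. By Lemma \ref{lem:probe}(a), this costs at most $q\alpha$. The resulting function is
\[
\sum_l\Big(\sum_j\phi_j\otimes\psi_l(j,\cdot)\Big)X_l ,
\]
whose real coefficient functions lie in the returned space. That space therefore captures $R_{E,t}$ within $(2q+1)\alpha\le3q\alpha$.

\emph{Step 6: conclusion.} The recursion has depth at most $h$. Each space $\cW$ of Step 3 thus captures $\rho_s$ within $(3q)^h\alpha_0$. Since $t-s\le b$, Lemma \ref{lem:interp}(b) bounds the errors of $\hat f_t$ and $\hat p_t$ by
\[
(q+1)(3q)^h\alpha_0+n\zeta\le\frac\epsilon2+\frac\epsilon2 .
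\]
\end{proof}

\subsection{Control and gradient estimation}

\corgradient*

\begin{proof}
By Equation \eqref{eq:norm}, $\sum_\tau\pi(\tau)|\hat f_t(\tau)-f_t(\tau)|\le\epsilon$ for every $\pi$ and $t$. Summing over $t$ gives the first claim. For $\tau\in\Sigma^t$, the product rule gives $|\partial_{\theta_i}\pi_\theta(\tau)|\le2\beta t\,\pi_\theta(\tau)$. Step $t$ thus contributes at most $2\beta t\epsilon$ to the error in each partial derivative, and the sum over $t$ is at most $2\beta T^2\epsilon$.
\end{proof}

\subsection{Correlated perturbations}\label{app:single}

\lemtt*

\begin{proof}
Write $D=d^2$, $v_j(\tau)=\tr(P_j\rho_t(\tau))$ and $x_j=\tr(M_tP_j)$. Then $\rho_t=\sum_jv_jP_j$ and $f_t=\sum_jx_jv_j$. Put $\kappa=4TD^3\alpha/(\sigma\delta')$.

Fix a cut $0<s<t$. For $F\in\cF_t$ and probes $c,e$ of lengths $s$ and $t-s$, write $F(c,e)=(c\otimes e)(F)$. Each $v_j$ has rank at most $D$ as a bilinear form, because it factors through the Hermitian matrices at step $s$. Call $(c,e)$ a \emph{null pair} for $F$ if
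\[
|F(c,e')|\le\alpha\quad\text{and}\quad|F(c',e)|\le\alpha\qquad\text{for all probes }c',e' .
\]

\emph{Step 1: null pairs of $f_t$ nearly annihilate every $v_j$.} Fix $j$ and the coordinates other than $x_j$, and let $F_x$ be the function $f_t$ obtained when $x_j=x$. Let $S$ be the set of $x$ for which $F_x$ has a null pair with $|v_j(c,e)|>\kappa$. This set is measurable, being a countable union of compact sets.

Put $\Delta=2D\alpha/\kappa$. Suppose that $S$ contains points $y_0,\dots,y_D$ at mutual distance at least $\Delta$, with null pairs $(c_i,e_i)$. For $i\ne l$,
\[
|y_i-y_l|\,|v_j(c_i,e_l)|=|F_{y_i}(c_i,e_l)-F_{y_l}(c_i,e_l)|\le2\alpha .
\]
The matrix $(v_j(c_i,e_l))_{i,l}$ therefore has off-diagonal entries at most $\kappa/D$ and diagonal entries larger than $\kappa$, in absolute value. It is strictly diagonally dominant and so has rank $D+1$, a contradiction.

Hence $S$ is covered by $D$ intervals of length $2\Delta$, and
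\[
\Pr(x_j\in S)\le\frac{4D^2\alpha}{\sigma\kappa}=\frac{\delta'}{TD}.
\]
Take a union bound over $j$ and $s$. With probability at least $1-\delta'$, every null pair of $f_t$ at every cut satisfies $|v_j(c,e)|\le\kappa$ for all $j$. This event depends only on $M_t$. Assume that it holds, and let $f'$ be as in the statement.

\emph{Step 2: one cut.} Let $\Pi_s$ and $\Gamma_s$ be interpolation operators for $\mathcal L_s$ and $\mathcal R_s$. Let them act on the first $s$ and the last $t-s$ letters, respectively. By Lemma \ref{lem:probe}(c) and duality, applying a probe to one of these two groups of letters does not increase the norm. Lemma \ref{lem:probe}(a) then shows that $\Pi_s$ and $\Gamma_s$ have norm at most $D$ on $\cF_t$.

For any probes $c$ and $e$, the functionals
\[
\bar c=\frac{c\circ(1-\Pi_s)}{D+1},\qquad\bar e=\frac{e\circ(1-\Gamma_s)}{D+1}
\]
are probes with $f'(\bar c,\cdot)=0$ and $f'(\cdot,\bar e)=0$. Since $\|f'-f_t\|\le\alpha$, they form a null pair for $f_t$. Thus $w=(1-\Pi_s)(1-\Gamma_s)v_j$ satisfies $|w(c,e)|\le(D+1)^2\kappa$ for all probes.

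The function $w$ has rank at most $D$ across the cut. Take frames $(\phi_i,c_i)$ and $(\psi_l,e_l)$ of its own column and row spaces. Then $w=\sum_{i,l}w(c_i,e_l)\,\phi_i\otimes\psi_l$, and so
\begin{equation}\label{eq:cut}
\|(1-\Pi_s)(1-\Gamma_s)v_j\|\le D^2(D+1)^2\kappa\le4D^4\kappa .
\end{equation}

\emph{Step 3: all cuts.} Put $\Pi_0=1$. Since $\mathcal L_s\subset\mathcal L_{s-1}\otimes\cF_1$, we have $\Pi_{s-1}\Pi_s=\Pi_s$. Telescoping gives
\[
v_j=\Pi_{t-1}v_j+\sum_{s=1}^{t-1}\Pi_{s-1}(1-\Pi_s)v_j .
\]
The first term lies in $\mathcal L_{t-1}\otimes\cF_1$. By Equation \eqref{eq:cut}, the $s$-th summand is within $4D^5\kappa$ of $\Pi_{s-1}(1-\Pi_s)\Gamma_sv_j$. The latter lies in $\mathcal L_{s-1}\otimes\cF_1\otimes\mathcal R_s$, because $\Gamma_s$ commutes with $\Pi_{s-1}$ and $\Pi_s$.

Each $v_j$ is therefore within $4TD^5\kappa$ of $\cW(f')$. There are at most $D$ indices $j$, and $\|P_j\|_1\le D$. So $\cW(f')$ captures $\rho_t$ within $4TD^7\kappa=16T^2d^{20}\alpha/(\sigma\delta')$.
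\end{proof}

\thmsingle*

\begin{proof}
Set
\[
b=\big\lceil\sqrt{TL/\log m}\,\big\rceil,\qquad h=\lceil T/b\rceil,\qquad q=Tmd^4,\qquad n=qm^b,
\]
\[
G=\frac{64\,T^4m\,d^{24}}{\sigma\delta},\qquad\alpha_l=\epsilon\,(4G)^{l-h}\quad(0\le l\le h),\qquad\zeta=\alpha_0/n .
\]
For $1\le l<h$, apply Lemma \ref{lem:tt} at step $lb$ with $\alpha=\alpha_l$ and $\delta'=\delta/(2T)$. Each event concerns a single observable and does not involve the algorithm's choices. All of them hold except with probability $\delta/2$, whatever the joint law of the $M_t$.

The algorithm makes at most $2Tn$ estimates, each with accuracy $\zeta$ and failure probability $\delta/(4Tn)$. Assume that they are all accurate and that the events above hold. This has probability at least $1-\delta$.

We construct spaces $\cW_l$ for $0\le l<h$, each of dimension at most $q$, such that $\cW_l$ captures $\rho_{lb}$ within $G\alpha_l/(q+1)$. Start from $\cW_0=\cF_0$. Given $\cW_l$, use Lemma \ref{lem:interp}(b) to compute $\hat f_t$ and $\hat p_t$ for $lb<t\le\min\{(l+1)b,T\}$. Their errors are at most
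\[
G\alpha_l+\alpha_0\le\frac{\alpha_{l+1}}2\le\epsilon .
\]
If $l+1<h$, put $t=(l+1)b$ and choose an environment whose step-$t$ reward function $f'$ is nearest to $\hat f_t$. One exists by compactness. The true environment is a candidate, so $\|f'-f_t\|\le\alpha_{l+1}$. By Lemma \ref{lem:tt}, the space $\cW_{l+1}=\cW(f')$ captures $\rho_t$ within
\[
\frac{32\,T^3d^{20}\alpha_{l+1}}{\sigma\delta}=\frac{G\alpha_{l+1}}{2q}\le\frac{G\alpha_{l+1}}{q+1}.
\]
This completes the induction and produces an $\epsilon$-model.

The number of episodes is
\[
O\big(Tn^3\alpha_0^{-2}\log(Tn/\delta)\big)=\epsilon^{-2}\exp\big(O(b\log m+hL)\big).
\]
By the choice of $b$, both $b\log m$ and $hL$ are at most $\sqrt{TL\log m}+L$.
\end{proof}

\section{Lower bound on the number of episodes}\label{app:lower}

\proplower*

\begin{proof}
Take classical states $0,1,\dots,T,\bot$, initial state $0$, and a uniformly random secret $c\in A^T$. In a state $i<T$, the action $c_{i+1}$ leads to $i+1$ and every other action leads to $\bot$. The states $T$ and $\bot$ are absorbing. Let
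\[
M_t=\frac12I+\frac14|T\rangle\langle T|+\sigma\sum_xg_{t,x}|x\rangle\langle x| ,
\]
where the $g_{t,x}$ are uniform on $[-\frac12,\frac12]$ and independent across $x$. They are either independent across $t$ or shared by all $t$.

The step-$T$ reward of $c$ exceeds that of every other sequence by at least $3/16$. For $|O|=1$ the policy norm is the maximum norm, so a $\frac1{16}$-model identifies $c$. It suffices to bound the number of episodes of an algorithm that finds $c$ with probability at least $2/3$.

Let $Q_0$ be the law of its transcript when every reward bit is a fair coin. Let $Q_{c,g}$ be the law in the true environment. For $|x|\le9/32$,
\[
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+x)\big)=-\tfrac12\log(1-4x^2)\le4x^2 .
\]
An episode thus contributes at most $\sigma^2$ to the divergence, unless it plays all of $c$, in which case it contributes at most $1$. Under $Q_0$ the transcript is independent of $c$, so a given episode plays all of $c$ with probability at most $|A|^{-T}$. The chain rule gives
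\[
\mathbb E_{c,g}\,\mathrm{KL}(Q_0\,\|\,Q_{c,g})\le N\big(\sigma^2+|A|^{-T}\big).
\]
Under $Q_0$, the output equals $c$ with probability at most $|A|^{-T}\le1/2$. Pinsker's and Jensen's inequalities now yield
\[
\frac23-\frac12\le\sqrt{\frac{N(\sigma^2+|A|^{-T})}2},
\]
which is the stated bound.
\end{proof}

\end{document}
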